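\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{M}^{\uparrow}}
\newcommand{\eff}{\mathcal{C}(i\to j)}
\newcommand{\CLR}{C_n^{\mathrm{LR}}}
\newcommand{\tO}{\widetilde O}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}

\title{Conditional Confidence Sets for Causal Effects under Structure Uncertainty in Linear Models with Ordered Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

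\begin{document}
\maketitle

\begin{abstract}
A confidence statement about a causal effect has to reflect that the causal graph was learned from data. For Gaussian linear models with $d$ variables and equal error variances, Strieder and Drton obtained an asymptotic confidence set by comparing likelihood ratios with chi-square quantiles for $d$ and $d-1$ degrees of freedom. We construct a smaller set under a weaker assumption. We only require that the error variances do not decrease along some causal ordering, which is the weakest condition on the sequence of variances that identifies the effect. Coverage holds for every sample size $n\geq d+2$. If the variances are equal, the new set lies inside the likelihood ratio set with probability tending to one, uniformly over all edge weights. Its critical values depend on the data, and at every fixed distribution they reduce in the limit to at most one degree of freedom. A variant has uniform asymptotic coverage for non-Gaussian errors. We also determine how far constant critical values for the likelihood ratio can be lowered. One degree of freedom is optimal for pointwise coverage, whereas the optimal values for uniform coverage are $(1+o(1))d$.
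\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} 62D20, 62H22, 62F25.\\
\textbf{Keywords:} confidence sets, causal effects, linear structural equation models, conditional tests, uniform coverage.

\section{Introduction}

The effect of an intervention can be computed from observational data once the causal graph is known. When the graph is unknown, restrictions on the noise may make it identifiable. A much studied example is the linear model with equal error variances \cite{PB14,CDW19}. Identifiability does not make the graph certain at any given sample size, and intervals that treat an estimated graph as the truth can undercover badly.

Strieder and Drton \cite{SD23}, building on the bivariate study \cite{SFHD21}, addressed this problem by inverting joint tests for the causal ordering and the size of the effect. Their main result \cite[Theorem 4.1]{SD23} concerns $d$ Gaussian variables with equal error variances. It gives pointwise asymptotic coverage when likelihood ratio statistics are compared with quantiles of $\chi^2_d$ and $\chi^2_{d-1}$. They also give a set with finite-sample coverage, based on universal inference \cite{WRB20}, which is wider in their experiments. Later work obtained a closed form with the same critical values from the dual likelihood \cite{SD24a}, and treated the case in which only cause and response share a variance and the effect is generically identifiable \cite{SD24b}.

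Other approaches to structure uncertainty use confidence sets for orderings \cite{WKD23}, resampling of the discovery step \cite{CGM26}, or randomized selection \cite{GZWJ25}. Zhao \cite{Zhao26} studies the length of uniformly valid intervals near a weak edge, under triangle faithfulness and with a known superset of the adjacencies. The procedures there screen candidate graphs, with tests directed at the competing explanations, and combine the intervals of the remaining graphs.

In this article we strengthen the theorem of \cite{SD23} in three respects at once. We replace equal variances by variances that are nondecreasing along some unknown causal ordering, we prove coverage in finite samples, and we obtain a smaller set. The last statement holds uniformly over the equal variance model, as $n\to\infty$. At a generic distribution with a nonzero effect, the asymptotic gain in length for $d=12$ and level $95\%$ is a factor of $2.3$.

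The difficult parameters are edge weights of order $n^{-1/4}$. This is the scale at which tangent models begin to separate, cf.\ \cite{Evans20}, and many orderings can then compete. Screening at a vanishing level avoids the difficulty, but its threshold diverges, so it keeps orderings that the likelihood ratio test rejects. We instead calibrate each test conditionally on the estimated edge weights. This follows the idea of Moreira's conditional likelihood ratio test \cite{Moreira03}, and the way we control the error of conditioning is in the spirit of approximate co-sufficient sampling \cite{BJ22}. We further show that no constant critical values for the likelihood ratio can give both uniform coverage and a gain of this kind for large $d$.

Section \ref{sec:background} reviews the model and the likelihood ratio set. Section \ref{sec:inversion} constructs the new set, and Section \ref{sec:main} contains the main theorem and its extension to non-Gaussian errors. Constant critical values are treated in Section \ref{sec:fixed}. Section \ref{sec:discussion} discusses computation and open questions.

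\section{Background}\label{sec:background}

This section fixes the model, the target, and the confidence set that serves as our benchmark. Throughout, $d\geq2$ and $\alpha\in(0,1/2)$. Norms are Euclidean or Frobenius norms, $e_k$ is the $k$-th unit vector, and $x(S):=\sum_{k\in S}x_k$.

\subsection{Linear Structural Equation Models}

We observe $n$ independent copies of a vector $X\in\R^d$ that solves $X=BX+\varepsilon$. The support of $B=[\beta_{l,k}]$ is a directed acyclic graph (DAG). The errors are independent and centered with variances $\omega_k>0$. They are Gaussian except in Section \ref{sec:nongauss}. With $L=(I-B)^{-1}$ and $\Omega=\diag(\omega)$, the covariance matrix is $\Sigma=L\Omega L^T$. We write $\hat\Sigma$ for the empirical second moment matrix and $\Sigma_{k,l|S}$ for conditional covariances.

An ordering of the nodes is identified with a complete DAG $G$. We write $k<_Gl$ if $k$ precedes $l$, and $p(k)=p_G(k)$ for the set of predecessors of $k$. The sets $p(k)\cup\{k\}$ are the \emph{initial segments} of $G$. Let $\cL(G)$ be the group of matrices with unit diagonal and $L_{l,k}=0$ for $l<_Gk$. All principal minors of such a matrix equal one, and $G$ is a causal ordering if and only if $(I-B)^{-1}\in\cL(G)$.

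For every $G$, a positive definite matrix has a unique factorization $\Sigma=L\Omega L^T$ with $L\in\cL(G)$ and $\Omega$ diagonal. The logarithms of the diagonal entries form the vector
\[
v_G(\Sigma):=\big(\log\Sigma_{k,k|p(k)}\big)_{k=1}^d .
\]
Let $\cM(G)$ be the set of $\Sigma$ for which $v_G(\Sigma)$ is constant, and let $\cO(G)$ be the set for which it is nondecreasing along $G$. The \emph{equal variance model} and the \emph{ordered variance model} are
\[
\cM:=\bigcup_G\cM(G),\qquad \cO:=\bigcup_G\cO(G).
\]
The first has codimension $d-1$ in the positive definite cone. The second has nonempty interior.

We will compare orderings by means of the cone
\[
K_G:=\{x\in\R^d:\ x(\{1,\dots,d\})=0,\ x(S)\geq0\text{ for all initial segments $S$ of }G\}.
\]
Summation by parts shows that its polar cone consists of the vectors that are nondecreasing along $G$.

\begin{lemma}\label{lem:cone}
For all orderings $G,H$ and all positive definite $\Sigma$, we have $v_G(\Sigma)-v_H(\Sigma)\in K_G$.
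\end{lemma}

\begin{proof}
Conditioning on more variables does not increase a variance. For an initial segment $S$ of $G$, this gives
\[
v_G(\Sigma)(S)=\log\det\Sigma_{S,S}=\sum_{k\in S}\log\Sigma_{k,k|p_H(k)\cap S}\geq v_H(\Sigma)(S),
\]
with equality for $S=\{1,\dots,d\}$.
\end{proof}

\subsection{Causal Effects}

Fix two nodes $i\neq j$. The total causal effect $\eff$ is the derivative of $\E[X_j\mid\mathrm{do}(X_i=x_i)]$ in $x_i$, and it equals $L_{j,i}$. Identifiability under ordered variances is known \cite{Park20,CK25}. We include a short proof, together with a converse.

\begin{proposition}\label{prop:ident}
\begin{enumerate}
\item[(i)] If $\Sigma\in\cO(G)\cap\cO(H)$, then its factorizations along $G$ and $H$ coincide. In particular, $\eff$ is a function of $\Sigma\in\cO$.
\item[(ii)] If a positive sequence $(a_1,\dots,a_d)$ is not nondecreasing, then there are two Gaussian models with the same distribution and different values of $\eff$, each of which has error variances $a_1,\dots,a_d$ along a causal ordering.
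\end{enumerate}
\end{proposition}

\begin{proof}
(i) Write $v_G,v_H$ for $v_G(\Sigma),v_H(\Sigma)$. Lemma \ref{lem:cone} and polarity give $\langle v_G,v_G-v_H\rangle\leq0$ and $\langle v_H,v_H-v_G\rangle\leq0$. Adding these yields $v_G=v_H$. Let $\Sigma=L\Omega L^T$ along $G$, and let $S$ be an initial segment of $H$. Then
\[
\Sigma_{S,S}=L_{S,S}\Omega_{S,S}L_{S,S}^T+L_{S,S^c}\Omega_{S^c,S^c}L_{S,S^c}^T
\]
has determinant $\prod_{k\in S}\omega_k$, as does the first summand. Hence $L_{S,S^c}=0$ for all such $S$, that is, $L\in\cL(H)$.

(ii) Suppose $a_k>a_{k+1}$. Put $i$ and $j$ at positions $k$ and $k+1$, and let $i\to j$ be the only edge, with weight $(1-a_{k+1}/a_k)^{1/2}$. Then $X_i$ and $X_j$ both have variance $a_k$. Exchanging their roles preserves the distribution and changes the effect to zero.
\end{proof}

\subsection{Likelihood Ratio Sets}

Call $(G,\psi)$ a \emph{candidate} if $i<_Gj$ and $\psi\in\R$, or if $j<_Gi$ and $\psi=0$. Let $\cM_\psi(G)$ be the part of $\cM(G)$ with effect $\psi$, and let $\ell_n$ be the Gaussian log-likelihood. Define
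\[
\check\lambda_n^{(\psi)}(G):=2\Big(\sup_{\Sigma\in\cM}\ell_n(\Sigma)-\sup_{\Sigma\in\cM_\psi(G)}\ell_n(\Sigma)\Big)
\]
and, for constants $c_1,c_0\geq0$,
\[
\CLR(c_1,c_0):=\Big\{\psi:\min_{G:\,i<_Gj}\check\lambda_n^{(\psi)}(G)\leq c_1\Big\}\cup\Big\{0:\min_{G:\,j<_Gi}\check\lambda_n^{(0)}(G)\leq c_0\Big\}.
\]
Theorem 4.1 of \cite{SD23} states that
\begin{equation}\label{eq:SD}
\CLR(\chi^2_{d,1-\alpha},\chi^2_{d-1,1-\alpha})
\end{equation}
has asymptotic coverage at least $1-\alpha$ at each fixed $\Sigma\in\cM$.

For $L\in\cL(G)$, maximization over the common variance gives
\begin{equation}\label{eq:profile}
\sup_{\sigma^2>0}2\ell_n(\sigma^2LL^T)=-nd\log\tr(L^{-1}\hat\Sigma L^{-T})+\text{const}.
\end{equation}
The smallest value of this trace on $\cL(G)$ is $R_G:=\sum_k\hat\Sigma_{k,k|p(k)}$. Therefore
\begin{equation}\label{eq:Lambda}
\check\lambda_n^{(\psi)}(G)\geq\Lambda_n(G):=nd\log\frac{R_G}{\min_HR_H},
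\end{equation}
with equality if $j<_Gi$.

\begin{example}
The set \eqref{eq:SD} is not valid on $\cO$. Take $\beta_{l,k}\neq0$ for all $k<l$, variances $(1,\dots,1,\omega)$ with $\omega\geq1$, and $(i,j)=(d-1,d)$. Under ordered variances the true DAG uniquely minimizes the sum of residual variances \cite{CK25}, so all wrong orderings are rejected in the limit. The effect is a coefficient in the last regression, and at its true value the statistic converges in law to $\frac{d\omega}{d-1+\omega}\chi^2_1$. For $d=6$, $\alpha=0.05$ and large $\omega$, the limiting coverage is about $0.85$.
\end{example}

\section{Confidence Sets via Conditional Tests}\label{sec:inversion}

As in \cite{SD23}, we test every candidate and collect the effects that are accepted for some ordering. We first describe how the other orderings appear from the viewpoint of $G$, and then direct the test at them.

\subsection{Competing Orderings}

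For $L\in\cL(G)$ and an ordering $H$, define the \emph{offset}
\[
\delta_H(L):=-\sqrt{n/2}\;v_H(LL^T).
\]
Since $v_G(LL^T)=0$, we have $\delta_G(L)=0$, and Lemma \ref{lem:cone} gives $\delta_H(L)\in K_G$. For $y\in\R^d$, put
\begin{equation}\label{eq:M}
M_n(y;L):=\max_H\big\{2\langle y,\delta_H(L)\rangle-\|\delta_H(L)\|^2\big\}
=\|y\|^2-\min_H\|y-\delta_H(L)\|^2 .
\end{equation}
This function is convex in $y$. Its maximum is attained at an offset of norm at most $2\|y\|$.

Let $\rho_G(y)$ be the norm of the projection of $y$ onto $K_G$. Equivalently, it is the distance from $y$ to the vectors that are nondecreasing along $G$. Maximizing over all of $K_G$ in \eqref{eq:M} gives $\rho_G(y)^2$. For every $h$ that is nondecreasing along $G$, we thus have
\begin{equation}\label{eq:mono}
0\leq M_n(y+h;L)\leq M_n(y;L)\leq\rho_G(y)^2,\qquad \rho_G(y+h)\leq\rho_G(y).
\end{equation}
Neither $M_n$ nor $\rho_G$ changes when a constant vector is added to $y$.

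\begin{example}
Let $k$ immediately precede $l$ in $G$, and let $H$ exchange the two nodes. Then
\[
\delta_H(L)=\sqrt{n/2}\,\log(1+\beta_{l,k}^2)\,(e_k-e_l).
\]
For bounded $y$, this offset contributes little to \eqref{eq:M} if $|\beta_{l,k}|\ll n^{-1/4}$, and nothing if $|\beta_{l,k}|\gg n^{-1/4}$. It matters only at the intermediate scale.
\end{example}

Let $s(d,l)$ be the number of permutations of $d$ elements with $l$ cycles. A classical result on isotonic regression \cite[Chapter 2]{RWD88} states that, for $Z\sim N(0,I_d)$, the law of $\rho_G(Z)^2$ is the mixture of $\chi^2_{d-l}$, $l=1,\dots,d$, with weights $s(d,l)/d!$. Denote by $\bar c_1$ and $\bar c_0$ the $(1-\alpha)$-quantiles of the mixtures
\[
\sum_{l=1}^d\frac{s(d,l)}{d!}\,\chi^2_{d-l+1}\qquad\text{and}\qquad\sum_{l=1}^d\frac{s(d,l)}{d!}\,\chi^2_{d-l}.
\]
Both are continuous and strictly decreasing in $\alpha\in(0,1/2)$, and
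\begin{equation}\label{eq:strict}
\bar c_1<\chi^2_{d,1-\alpha},\qquad \bar c_0<\chi^2_{d-1,1-\alpha}.
\end{equation}
For $d=2$, tests based on variance inequalities and chi-square mixtures already appear in \cite{SFHD21}.

\subsection{Test of a Fixed Causal Effect}

Let $n\geq d+2$, and let $(G,\psi)$ be a candidate. Factorize $\hat\Sigma=\hat L\hat\Omega\hat L^T$ along $G$, with $\hat\Omega=\diag(\hat\omega)$, and set
\[
\nu_k:=n-|p(k)|,\qquad Y^G_k:=\sqrt{n/2}\,\log(n\hat\omega_k/\nu_k).
\]
If $i<_Gj$, let $\hat V:=\sum_{k>_Gi}\hat\omega_k\hat L_{\cdot,k}\hat L_{\cdot,k}^T$ be the empirical conditional covariance matrix given $p(i)\cup\{i\}$, and define
\[
t_\psi:=(\hat L_{j,i}-\psi)\sqrt{\frac{(\nu_i-1)\hat\omega_i}{\hat V_{j,j}}},\qquad
\hat L^\psi:=\hat L-\frac{\hat L_{j,i}-\psi}{\hat V_{j,j}}\,\hat V_{\cdot,j}\,e_i^T .
\]
Here $t_\psi$ is the usual $t$-statistic for the coefficient of $X_i$ in the regression of $X_j$ on $(X_i,X_{p(i)})$. The matrix $\hat L^\psi$ lies in $\cL(G)$ and has $(j,i)$ entry $\psi$. Substituting the definition of $\hat V$ shows that
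\begin{equation}\label{eq:u}
\hat L^\psi=\hat L(I-ue_i^T),\qquad \sum_k\frac{\hat\omega_i}{\hat\omega_k}\,u_k^2=\frac{t_\psi^2}{\nu_i-1},
\end{equation}
where $u_k=(\hat L_{j,i}-\psi)\hat\omega_k\hat L_{j,k}/\hat V_{j,j}$ for $k>_Gi$, and $u_k=0$ otherwise. If $j<_Gi$, we set $t_0=0$, $u=0$ and $\hat L^0=\hat L$.

To calibrate the test, take independent variables
\[
Y_k^*\sim\sqrt{n/2}\,\log(\chi^2_{\nu_k}/\nu_k),\quad k=1,\dots,d,\qquad Z^*\sim N(0,1),
\]
where $Z^*$ is replaced by $0$ if $j<_Gi$. Write $\kl(a,b)$ for the Kullback--Leibler divergence between Bernoulli laws, and define $\alpha_n\in(0,\alpha-\alpha/n)$ by
\begin{equation}\label{eq:alphan}
\kl(\alpha-\alpha/n,\alpha_n)=\eta_n:=\frac{d(d+1)}{4(n-d-1)} .
\end{equation}
Pinsker's inequality gives $\alpha-\alpha_n\leq\alpha/n+\sqrt{\eta_n/2}$. Let $q_G(L)$ be the $(1-\alpha_n)$-quantile of $M_n(Y^*;L)+(Z^*)^2$, and let $\kappa_n$ be the $(1-\alpha/n)$-quantile of $\rho_G(Y^*)$. We \emph{accept} $(G,\psi)$ if
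\begin{equation}\label{eq:accept}
\rho_G(Y^G)\leq\kappa_n\qquad\text{and}\qquad M_n(Y^G;\hat L^\psi)+t_\psi^2\leq q_G(\hat L^\psi).
\end{equation}
The first condition removes grossly wrong orderings, and the second is the conditional test. Our confidence set is
\[
C_n:=\{\psi\in\R:\ (G,\psi)\text{ is accepted for some }G\}.
\]

\section{Coverage and Size of the Confidence Set}\label{sec:main}

We now state the main result. Its proof uses a finite-sample bound and a comparison with the likelihood ratio, which are established in Sections \ref{sec:finite} and \ref{sec:compare}. Limits are taken as $n\to\infty$ with $d$ fixed.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] For every $n\geq d+2$ and every $\Sigma\in\cO$,
\[
P_\Sigma\big(\eff\in C_n\big)\geq1-\alpha .
\]
\item[(ii)] For every $\epsilon>0$,
\[
\inf_{\Sigma\in\cM}P_\Sigma\big(C_n\subseteq\CLR(\bar c_1+\epsilon,\bar c_0+\epsilon)\big)\to1 .
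\]
In particular, $C_n$ is contained in the set \eqref{eq:SD} with probability tending to one, uniformly on $\cM$.
\item[(iii)] Fix $\Sigma\in\cO$ and $\epsilon>0$. With probability tending to one, the following holds for every accepted candidate $(G,\psi)$: the ordering $G$ is a causal ordering of the true DAG, and
\[
t_\psi^2\leq q_G(\hat L^\psi)\leq
\begin{cases}\chi^2_{1,1-\alpha}+\epsilon&\text{if }i<_Gj,\\ \epsilon&\text{if }j<_Gi.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (i) and (ii) need neither faithfulness nor upper or lower bounds on the edge weights. Together they imply Theorem 4.1 of \cite{SD23}, in a uniform version.

Suppose that $\Sigma\in\cM$ has a single causal ordering, in which $i$ precedes $j$. By (iii), $C_n$ is asymptotically no longer than the regression interval for the known graph. By Lemma \ref{lem:compare}, the set \eqref{eq:SD} contains $\{\psi:t_\psi^2\leq\chi^2_{d,1-\alpha}-\epsilon\}$ with probability tending to one. The ratio of lengths is therefore at most $(\chi^2_{1,1-\alpha}/\chi^2_{d,1-\alpha})^{1/2}+o_P(1)$. At level $95\%$, this is $0.55$ for $d=6$ and $0.43$ for $d=12$.
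\end{remark}

We write $\tO(b_n)$ for a quantity of norm at most $b_n(\log n)^\gamma$ for all $n\geq n_0$. In the lemmas below, the constants $\gamma$ and $n_0$ in a conclusion depend only on $d$ and on the corresponding constants in the assumptions. They never depend on $L$ or on the data.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $\Sigma\in\cO(G)$ and $\psi=\eff$. Put $Y^0:=Y^G-\sqrt{n/2}\,v_G(\Sigma)$. By \eqref{eq:mono}, the candidate $(G,\psi)$ can be rejected only if $\rho_G(Y^0)>\kappa_n$ or the event
\[
E:=\{M_n(Y^0;\hat L^\psi)+t_\psi^2>q_G(\hat L^\psi)\}
\]
occurs. By Lemma \ref{lem:KL}, $Y^0$ has the law of $Y^*$, so the first possibility has probability at most $\alpha/n$. Under the product law $Q$ of that lemma, conditioning on $\hat L^\psi$ gives $Q(E)\leq\alpha_n$. The data processing inequality gives $\kl(P_\Sigma(E),Q(E))\leq\eta_n$. On $\{a>b\}$, the function $\kl(a,b)$ is strictly increasing in $a$ and decreasing in $b$. Hence \eqref{eq:alphan} implies $P_\Sigma(E)\leq\alpha-\alpha/n$.

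(ii) Chi-square tail bounds give $P(\|Y^*\|>\log n)=o(1/n)$, so $\kappa_n\leq\log n$ for large $n$. Moreover, $Y^*$ converges in law to $N(0,I_d)$, and $\alpha_n\to\alpha$. By \eqref{eq:mono},
\begin{equation}\label{eq:qbound}
\sup_{L\in\cL(G)}q_G(L)\leq\begin{cases}\bar c_1+o(1)&\text{if }i<_Gj,\\ \bar c_0+o(1)&\text{if }j<_Gi.\end{cases}
\end{equation}

Let $\Sigma\in\cM(G_0)$, and consider the event that $Y^{G_0}$ lies within $\log n$ of the constant vector $\sqrt{n/2}\,v_{G_0}(\Sigma)$. Its probability does not depend on $\Sigma$ and tends to one. On this event, let $(G,\psi)$ be any accepted candidate. Lemma \ref{lem:cone}, applied to $\hat\Sigma$, gives $Y^G=Y^{G_0}+x+O(n^{-1/2})$ with $x\in K_G$. Since $\rho_G$ is $1$-Lipschitz and ignores constant vectors,
\[
\|x\|=\rho_G(x)\leq\kappa_n+\log n+O(n^{-1/2}).
\]
Thus $Y^G$ is within $\tO(1)$ of a constant vector. Also $t_\psi=O(1)$ by \eqref{eq:qbound}. Lemma \ref{lem:compare}(ii) and \eqref{eq:accept} now yield
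\begin{equation}\label{eq:dominate}
\check\lambda_n^{(\psi)}(G)\leq q_G(\hat L^\psi)+\tO(n^{-1/4}),
\end{equation}
simultaneously for all accepted candidates. The claims follow from \eqref{eq:qbound} and \eqref{eq:strict}.

(iii) If $\Sigma\notin\cO(G)$, then $\sqrt{2/n}\,\rho_G(Y^G)$ converges in probability to $\rho_G(v_G(\Sigma))>0$. Hence $G$ fails the first condition in \eqref{eq:accept} with probability tending to one.

If $\Sigma\in\cO(G)$, then the true matrix $L$ lies in $\cL(G)$ by Proposition \ref{prop:ident}, and $L^{-1}\hat L-I=O_P(n^{-1/2})$. By \eqref{eq:u} and \eqref{eq:qbound}, with probability tending to one, all accepted $\psi$ satisfy $\|L^{-1}\hat L^\psi-I\|\leq n^{-1/2}\log n$. Each offset $\delta_H(L)$ is $\sqrt n$ times a fixed vector. For large $n$ we therefore have $M_n(y;L)=0$ whenever $\|y\|\leq\log n$. For these $y$, Lemma \ref{lem:compare}(i) gives $M_n(y;\hat L^\psi)=\tO(n^{-1/4})$. It follows that $q_G(\hat L^\psi)$ tends to the $(1-\alpha)$-quantile of $(Z^*)^2$, uniformly over the accepted $\psi$.
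\end{proof}

\subsection{A Finite-Sample Bound}\label{sec:finite}

The definition of $q_G$ treats the residual variances, the $t$-statistic and $\hat L^\psi$ as independent. The next lemma bounds the resulting error by a quantity that is free of $\Sigma$.

\begin{lemma}\label{lem:KL}
Let $\Sigma=L\Omega L^T$ with $L\in\cL(G)$ and arbitrary variances, and let $n\geq d+2$. Put $\psi=L_{j,i}$ and $Y^0=Y^G-\sqrt{n/2}\,v_G(\Sigma)$. Then $Y^0$ has the law of $Y^*$. Moreover, there is a law $\mu$ on $\cL(G)$ such that the law $P$ of $(Y^0,t_\psi,\hat L^\psi)$ and the product $Q$ of the law of $(Y^*,Z^*)$ with $\mu$ satisfy $\KL(P\|Q)\leq\eta_n$.
\end{lemma}

\begin{proof}
Assume that $G$ is the ordering $(1,\dots,d)$, so that $\nu_k=n-k+1$. Put $F=L\Omega^{1/2}$ and $N=n-d-1$. Factorize $nF^{-1}\hat\Sigma F^{-T}=UDU^T$ with $U\in\cL(G)$ and $D=\diag(D_1,\dots,D_d)$. Then
\begin{equation}\label{eq:bartlett}
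\hat L=FU\Omega^{-1/2},\qquad n\hat\omega_k=\omega_kD_k,\qquad Y_k^0=\sqrt{n/2}\,\log(D_k/\nu_k).
\end{equation}
By Bartlett's decomposition \cite[Section 3.2]{Muirhead82}, the $D_k\sim\chi^2_{\nu_k}$ are independent. Given $D$, the entries $U_{l,k}$, $l>k$, are independent with laws $N(0,1/D_k)$. This proves the first claim.

Let $\xi\sim\chi^2_\nu$ with $\nu\geq3$. Then $\E[1/\xi]=1/(\nu-2)$ and $\E\log\xi=\log2+\Psi(\nu/2)$, where $\Psi$ is the digamma function. The inequality $\Psi(x+1)\leq\log x+1/(2x)$ and Jensen's inequality give, respectively,
\begin{align}
\E\,\KL\Big(N\big(0,\tfrac1\xi\big)\,\Big\|\,N\big(0,\tfrac1{\nu-2}\big)\Big)&=\frac12\,\E\log\frac{\xi}{\nu-2}\leq\frac1{2(\nu-2)},\label{eq:kl1}\\
\E\,\KL\Big(N\big(0,\tfrac\nu\xi\big)\,\Big\|\,N(0,1)\Big)&=\frac1{\nu-2}+\frac12\,\E\log\frac\xi\nu\leq\frac1{\nu-2}.\label{eq:kl2}
\end{align}

Suppose first that $j<i$. Compare the law of $(D,U)$ with the law that keeps the distribution of $D$ and makes the $U_{l,k}\sim N(0,1/(\nu_k-2))$ independent of each other and of $D$. By the chain rule and \eqref{eq:kl1}, the divergence is at most $\binom d2/(2N)\leq\eta_n$. As $Y^0$ is a function of $D$ and $\hat L$ is a function of $U$, the claim follows.

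Now let $i<j$. Put
\[
J=\{i+1,\dots,d\},\qquad g=U_{J,i},\qquad W'=U_{J,J}D_{J,J}U_{J,J}^T .
\]
The matrix $W'$ is standard Wishart with $n-i$ degrees of freedom and is independent of $(D_i,g)$. Furthermore, $n\hat V_{J,J}=F_{J,J}W'F_{J,J}^T$ and $\hat L_{J,i}=L_{J,i}+\omega_i^{-1/2}F_{J,J}\,g$. Define
\[
a=F_{j,J}^T/\|F_{j,J}\|,\qquad \xi=a^TW'a,\qquad \zeta=W'a/\xi-a,\qquad g'=(I-aa^T)g-(a^Tg)\zeta .
\]
Both $\zeta$ and $g'$ lie in $a^\perp$, which has dimension $d-i-1$. Substitution gives
\begin{equation}\label{eq:tform}
t_\psi=a^Tg\,\sqrt{(n-i)D_i/\xi},\qquad \hat L^\psi_{J,i}=L_{J,i}+\omega_i^{-1/2}F_{J,J}\,g' .
\end{equation}
Thus $\hat L^\psi$ is a function of $g'$ and of the columns $U_{\cdot,k}$, $k\neq i$. We have $\xi\sim\chi^2_{n-i}$. Given $\xi$, the regression coefficient $\zeta$ is $N(0,I/\xi)$ on $a^\perp$, so $\E\|\zeta\|^2=(d-i-1)/(n-i-2)$.

As a reference law, let $D$, the entries $U_{l,k}$ with $l>k\neq i$, $t_\psi$ and $g'$ be independent. Keep the law of $D$, and take $U_{l,k}\sim N(0,1/(\nu_k-2))$, $t_\psi\sim N(0,1)$, and $g'\sim N(0,I/(\nu_i-2))$ on $a^\perp$. This induces a product law $Q$ of the required form. We apply the chain rule in the order just listed.

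By \eqref{eq:kl1}, each of the $\binom d2-(d-i)$ entries of $U$ contributes at most $1/(2N)$. Together with $D$, these entries determine $W'$. Given them, $t_\psi$ is $N(0,(n-i)/\xi)$, and it contributes at most $1/N$ by \eqref{eq:kl2}. Given also $t_\psi$, the vector $g'$ is $N(-(a^Tg)\zeta,I/D_i)$ on $a^\perp$. Its covariance contributes at most $(d-i-1)/(2N)$ by \eqref{eq:kl1}, and its mean contributes
\[
\frac{\nu_i-2}2\,\E[(a^Tg)^2]\,\E\|\zeta\|^2=\frac{d-i-1}{2(n-i-2)}\leq\frac{d-2}{2N}.
\]
The total is at most $\big(\binom d2+d-1\big)/(2N)\leq\eta_n$. Data processing completes the proof.
\end{proof}

\begin{remark}
If $\Sigma\in\cM_\psi(G)$ and $i<_Gj$, then the event $E$ in the proof of Theorem \ref{thm:main} implies rejection, and $Q(E)=\alpha_n$. By Pinsker's inequality, $(G,\psi)$ is rejected with probability between $\alpha-\alpha/n-\sqrt{2\eta_n}$ and $\alpha$. The test is therefore nearly exact at every point of this hypothesis once $n\gg d^2$.
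\end{remark}

\subsection{Comparison with the Likelihood Ratio}\label{sec:compare}

The edge weights are unbounded, so a Taylor expansion in $\Sigma$ would not be uniform. We use determinants to show instead that an ordering with a small offset has nearly the same standardized residuals as $G$.

\begin{lemma}\label{lem:perturb}
Let $L\in\cL(G)$, and let $W$ be symmetric with $W-I=\tO(n^{-1/2})$. Then, for every ordering $H$,
\[
\sqrt{n/2}\;v_H(LWL^T)=\sqrt{n/2}\,\diag(W-I)-\delta_H(L)+\tO(n^{-1/4})\big(1+\|\delta_H(L)\|\big),
\]
where $\diag(W-I)$ is the vector of diagonal entries.
\end{lemma}

\begin{proof}
Let $v=v_H(LL^T)$. Factorize $LL^T=A\Delta A^T$ with $A\in\cL(H)$ and $\Delta=\diag(e^{v_1},\dots,e^{v_d})$. The matrix $T=\Delta^{-1/2}A^{-1}L$ is orthogonal, and $LWL^T=A\Delta^{1/2}(TWT^T)\Delta^{1/2}A^T$. By uniqueness of the factorization along $H$ and an expansion at the identity,
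\begin{equation}\label{eq:rotate}
v_H(LWL^T)=v+v_H(TWT^T)=v+\diag\big(T(W-I)T^T\big)+\tO(n^{-1}).
\end{equation}

Let $S$ be an initial segment of $H$. Since $(A^{-1})_{S,S^c}=0$, we have $T_{S,S}=\Delta_{S,S}^{-1/2}(A^{-1})_{S,S}L_{S,S}$. The last two factors have determinant one, so $\det T_{S,S}=e^{-v(S)/2}$. If $s_r$ denote the singular values of $T_{S,S}$, orthogonality gives
\[
\|T_{S,S^c}\|^2=\|T_{S^c,S}\|^2=\sum_r(1-s_r^2)\leq-\sum_r\log s_r^2=v(S)\leq\sqrt d\,\|v\| .
\]
Each off-diagonal entry of $T$ belongs to one of these blocks. Consequently,
\[
\|T_{k,\cdot}^TT_{k,\cdot}-e_ke_k^T\|^2=2(1-T_{k,k}^2)\leq2d^{3/2}\|v\|.
\]
Replacing $T$ by $I$ on the right of \eqref{eq:rotate} therefore causes an error of $\tO(n^{-1/2})\|v\|^{1/2}$. Multiply by $\sqrt{n/2}$ and use $\|v\|^{1/2}\leq(2/n)^{1/4}(1+\|\delta_H(L)\|)$.
\end{proof}

\begin{lemma}\label{lem:compare}
\begin{enumerate}
\item[(i)] If $L,U\in\cL(G)$, $U-I=\tO(n^{-1/2})$ and $y=\tO(1)$, then
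\[
M_n(y;LU)=M_n(y;L)+\tO(n^{-1/4}).
\]
\item[(ii)] If $(G,\psi)$ is a candidate for which $Y^G$ is within $\tO(1)$ of a constant vector and $t_\psi=\tO(1)$, then
\[
\Lambda_n(G)=M_n(Y^G;\hat L^\psi)+\tO(n^{-1/4}),\qquad
\check\lambda_n^{(\psi)}(G)\leq\Lambda_n(G)+t_\psi^2+\tO(n^{-1/2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Lemma \ref{lem:perturb} with $W=UU^T$. Since $U$ has unit diagonal, $\diag(W-I)=\tO(n^{-1})$. Hence
\[
\delta_H(LU)=\delta_H(L)+\tO(n^{-1/4})(1+\|\delta_H(L)\|).
\]
If $H$ attains either of the two maxima, then one of these two offsets has norm at most $2\|y\|$. Both are then $\tO(1)$, and they differ by $\tO(n^{-1/4})$. The claim follows.

(ii) All statistics in the claim are invariant under multiplication of $\hat\Sigma$ by a positive scalar, so assume $\det\hat\Sigma=1$. Then each vector $z_H:=\sqrt{n/2}\,v_H(\hat\Sigma)$ has sum zero. The vector $z_G$ differs from the centered version of $Y^G$ by $O(n^{-1/2})$. Thus $z_G=\tO(1)$ and $\hat\Omega-I=\tO(n^{-1/2})$. Lemma \ref{lem:perturb} with $W=\hat\Omega$ gives
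\begin{equation}\label{eq:zH}
z_H=z_G-\delta_H(\hat L)+\tO(n^{-1/4})(1+\|\delta_H(\hat L)\|).
\end{equation}
Let $\phi(s)=e^s-1-s$, so that $R_H=d+\sum_k\phi(\sqrt{2/n}\,z_{H,k})$. Then
\begin{equation}\label{eq:taylor}
nd\log(R_H/d)=\|z_H\|^2+\tO(n^{-1/2})\qquad\text{whenever }z_H=\tO(1).
\end{equation}

Since $\phi(s)\geq\min(s^2,1)/3$, the inequality $R_H\leq R_G$ forces $z_H=\tO(1)$. By \eqref{eq:zH}, both $z_H$ and $\delta_H(\hat L)$ are therefore $\tO(1)$ if $H$ minimizes $R_H$. The same is true if $H$ minimizes $\|z_G-\delta_H(\hat L)\|$. For these two orderings and for $G$, equations \eqref{eq:zH} and \eqref{eq:taylor} show that
\[
nd\log(R_H/d)=\|z_G-\delta_H(\hat L)\|^2+\tO(n^{-1/4}).
\]
Hence $\Lambda_n(G)=M_n(z_G;\hat L)+\tO(n^{-1/4})$. Replacing $z_G$ by $Y^G$ changes $M_n$ by $\tO(n^{-1/2})$. By \eqref{eq:u} we have $u=\tO(n^{-1/2})$, so part (i) allows us to replace $\hat L$ by $\hat L^\psi$. This proves the first assertion.

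For the second, insert $\hat L^\psi$ in \eqref{eq:profile}. As $u_i=0$, we have $(\hat L^\psi)^{-1}\hat L=I+ue_i^T$, and the trace equals $R_G+\hat\omega_i\|u\|^2$. Using \eqref{eq:u} and $\hat\Omega-I=\tO(n^{-1/2})$, we obtain
\[
\check\lambda_n^{(\psi)}(G)-\Lambda_n(G)\leq nd\,\hat\omega_i\|u\|^2/R_G=t_\psi^2+\tO(n^{-1/2}).\qedhere
\]
\end{proof}

\subsection{Non-Gaussian Errors}\label{sec:nongauss}

Without normality, the spread of $Y^G$ depends on fourth moments. For each ordering, let $\hat\gamma_k$ be the empirical fourth moment of the $k$-th standardized residual $(\hat\Omega^{-1/2}\hat L^{-1}X)_k$. Define $C_n'$ in the same way as $C_n$, with the following changes. Draw $Y_k^*$ from $N(0,(\hat\gamma_k-1)/2)$, take $\alpha_n=\alpha$ and $\kappa_n=\log n$, and add $n^{-1/5}$ to the quantile $q_G$. If $\hat\Sigma$ is singular, set $C_n'=\R$.

For $\Gamma>1$, let $\mathcal P_\Gamma$ be the class of linear models with independent centered errors whose variances are nondecreasing along some causal ordering and which satisfy, with $\tilde\varepsilon_k=\varepsilon_k/\sqrt{\omega_k}$,
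\[
\omega_k/\omega_l\leq\Gamma,\qquad \E|\tilde\varepsilon_k|^{4+1/\Gamma}\leq\Gamma,\qquad \operatorname{Var}(\tilde\varepsilon_k^2)\geq1/\Gamma\qquad\text{for all }k,l.
\]
The edge weights remain unrestricted.

\begin{theorem}\label{thm:nongauss}
For every $\Gamma>1$,
\[
\liminf_{n\to\infty}\inf_{P\in\mathcal P_\Gamma}P\big(\eff\in C_n'\big)\geq1-\alpha .
\]
Moreover, Theorem \ref{thm:main}(iii) holds for $C_n'$ at each fixed $P\in\mathcal P_\Gamma$.
\end{theorem}

\begin{proof}
Take any sequence in $\mathcal P_\Gamma$, with matrices $L=L_n$ and effects $\psi=\psi_n$. After passing to a subsequence, we may assume that the variances are nondecreasing along one fixed causal ordering $G$, and that $\operatorname{Var}(\tilde\varepsilon_k^2)/2\to\tau_k\in(0,\infty)$. We treat $i<_Gj$. In the other case, the coordinates $t_\psi$ and $Z^*$ are omitted.

Let $W$ be the empirical second moment matrix of $\tilde\varepsilon$. The products $\tilde\varepsilon_k\tilde\varepsilon_l$, $k\leq l$, are uncorrelated. By Lyapunov's theorem, the corresponding entries of $\sqrt n(W-I)$ converge to independent normal variables, with variances $2\tau_k$ on the diagonal and $1$ elsewhere. In the factorization $nW=UDU^T$ we have $D_k/n=W_{k,k}+O_P(n^{-1})$, and $U_{l,k}=W_{l,k}+O_P(n^{-1})$ for $l>_Gk$. The identities \eqref{eq:bartlett} and \eqref{eq:tform} are algebraic and still hold. Thus $(Y^0,t_\psi)$ converges in law to
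\[
\mathcal N:=N(0,\diag(\tau_1,\dots,\tau_d,1)).
\]
The standardized residuals equal $(D/n)^{-1/2}U^{-1}\tilde\varepsilon=(I+o_P(1))\tilde\varepsilon$. By the moment bound, $(\hat\gamma_k-1)/2\to\tau_k$ in probability. The law of $(Y^*,Z^*)$ therefore converges to $\mathcal N$ in total variation, in probability.

The variance ratios are bounded, so \eqref{eq:u} and \eqref{eq:bartlett} give $L^{-1}\hat L^\psi-I=O_P(n^{-1/2})$. By Lemma \ref{lem:compare}(i), with probability tending to one,
\begin{equation}\label{eq:plugin}
\sup_{\|y\|\leq\log n}|M_n(y;\hat L^\psi)-M_n(y;L)|\leq n^{-1/5}/2 .
\end{equation}
Fix a small $\epsilon>0$, and let $q_n$ be the $(1-\alpha-\epsilon)$-quantile of $M_n(y;L)+z^2$ for $(y,z)\sim\mathcal N$. By \eqref{eq:plugin} and the convergence in total variation, the critical value, including the added $n^{-1/5}$, is at least $q_n+n^{-1/5}/2$ with probability tending to one. In view of \eqref{eq:mono} and \eqref{eq:plugin}, outside an event of vanishing probability, $(G,\psi)$ is accepted whenever
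\[
(Y^0,t_\psi)\in\{(y,z):M_n(y;L)+z^2\leq q_n\}.
\]
This set is deterministic and convex, and its $\mathcal N$-measure is at least $1-\alpha-\epsilon$. Weak convergence to a nondegenerate normal law is uniform over convex Borel sets \cite{Rao62}. Letting $\epsilon\downarrow0$ proves the coverage statement.

At a fixed $P$, the $\hat\gamma_k$ are consistent for every causal ordering. For such orderings $Y^*$ is bounded in probability, and so are the critical values, by \eqref{eq:mono}. With this bound in place of \eqref{eq:qbound}, the proof of Theorem \ref{thm:main}(iii) applies unchanged.
\end{proof}

\section{Constant Critical Values for the Likelihood Ratio Test}\label{sec:fixed}

We return to Gaussian errors with equal variances, and ask how far \eqref{eq:SD} can be improved by changing only its two constants. Call $(c_1,c_0)$ \emph{pointwise valid} if
\[
\inf_{\Sigma\in\cM}\liminf_{n\to\infty}P_\Sigma\big(\eff\in\CLR(c_1,c_0)\big)\geq1-\alpha ,
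\]
and \emph{uniformly valid} if the same holds with the infimum and the limit exchanged. It is the second notion that gives a guarantee at a large but fixed sample size \cite{AG10}.

\begin{theorem}\label{thm:fixed}
\begin{enumerate}
\item[(i)] For any $c_0>0$, the pair $(c_1,c_0)$ is pointwise valid if and only if $c_1\geq\chi^2_{1,1-\alpha}$.
\item[(ii)] The pair $(\bar c_1,\bar c_0)$ is uniformly valid.
\item[(iii)] There is an absolute constant $\gamma$ such that every uniformly valid pair satisfies
\[
\min(c_1,c_0)\geq d-\gamma\,d^{2/3}\log d .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Since $\chi^2_{d,1-\alpha}=d+O(\sqrt d)$, the best uniformly valid constants are $(1+o(1))d$ as $d\to\infty$. The set $C_n$ attains the pointwise optimum in (i) together with uniform coverage. By (iii), constant critical values cannot do both for large $d$.
\end{remark}

For part (iii), consider a DAG with a weight $w_{k,l}>0$ on each edge $k\to l$. An ordering $H$ \emph{reverses} this edge if $l<_Hk$. Set
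\begin{equation}\label{eq:flow}
\delta_H^w:=\sum_{k\to l\text{ reversed by }H}w_{k,l}\,(e_k-e_l).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Construct $C_n$ at a level $\tilde\alpha\in(\alpha,1/2)$. By Theorem \ref{thm:main}(ii), it lies in $\CLR(\bar c_1,\bar c_0)$ with probability tending to one, uniformly on $\cM$, where $\bar c_1,\bar c_0$ refer to level $\alpha$. By \eqref{eq:dominate} and Theorem \ref{thm:main}(iii), it lies in $\CLR(\chi^2_{1,1-\alpha},c_0)$ with probability tending to one at each fixed $\Sigma\in\cM$. Applying Theorem \ref{thm:main}(i) and letting $\tilde\alpha\downarrow\alpha$ proves (ii) and sufficiency in (i).

For necessity in (i), take $\Sigma\in\cM$ with a single causal ordering $G$, where $i<_Gj$. Then $\Lambda_n(H)\to\infty$ in probability for $H\neq G$. Since $\cM_\psi(G)$ is a smooth hypersurface of $\cM(G)$, Wilks' theorem shows that the coverage tends to $P(\chi^2_1\leq c_1)$.

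We turn to (iii). By enlarging $\gamma$, we may assume that $d$ is large. Take the weighted DAG and the edge $s_0\to s_1$ of Lemma \ref{lem:graph} below. Let $\Sigma_n$ have unit error variances and coefficients $\beta_{l,k}=(2/n)^{1/4}w_{k,l}^{1/2}$ on its edges. Then $L=I+B+O(n^{-1/2})$. For a set $S$, put $A_S=L_{S,S}^{-1}L_{S,S^c}=B_{S,S^c}+O(n^{-1/2})$. We have
\[
\log\det(\Sigma_n)_{S,S}=\log\det(I+A_SA_S^T)=\|B_{S,S^c}\|^2+O(n^{-3/4}).
\]
Taking differences along the initial segments of $H$ shows that $\delta_H(L)\to\delta_H^w$.

Apply Lemma \ref{lem:perturb} with $W$ the empirical second moment matrix of the errors. The vectors $\sqrt{n/2}\,v_H(\hat\Sigma)$ converge jointly in law to $Z-\delta_H^w$, where $Z\sim N(0,I_d)$. They all have the same sum, so centering them changes their squared norms by the same amount. By \eqref{eq:taylor},
\[
\min_{H:\,s_0<_Hs_1}\Lambda_n(H)\ \overset{\mathcal D}{\longrightarrow}\ \min_{H:\,s_0<_Hs_1}\|Z-\delta_H^w\|^2-\min_H\|Z-\delta_H^w\|^2 .
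\]
Put $c=d-\gamma d^{2/3}\log d$. By Lemma \ref{lem:graph} and the portmanteau theorem,
\begin{equation}\label{eq:allrejected}
\liminf_{n\to\infty}P_{\Sigma_n}\big(\Lambda_n(H)>c\text{ for all $H$ with }s_0<_Hs_1\big)\geq3/4 .
\end{equation}

First label the nodes so that $(i,j)=(s_0,s_1)$. The true effect is positive, so only orderings with $s_0<_Hs_1$ can cover it. If $c_1\leq c$, then \eqref{eq:Lambda} and \eqref{eq:allrejected} bound the coverage by $1/4+o(1)$.

Next let $(i,j)=(s_1,s_0)$, so that the true effect is zero, and suppose $c_0\leq c$. On the event in \eqref{eq:allrejected}, coverage requires $\check\lambda_n^{(0)}(H)\leq c_1$ for some $H$ with $i<_Hj$. In that case there is a $\Sigma'\in\cM_0(H)$ with $2\ell_n(\Sigma')\geq2\ell_n(\Sigma_n)-c_1-1$. Hence $\ell_n(\hat\Sigma)-\ell_n(\Sigma')=O_P(1)$, which implies
\[
\Sigma'=\hat\Sigma+O_P(n^{-1/2})=I+B+B^T+O_P(n^{-1/2}).
\]
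It follows that $0=\Sigma'_{j,i|p_H(i)}=\beta_{i,j}+O_P(n^{-1/2})$. Since $\beta_{i,j}$ is of exact order $n^{-1/4}$, this case has vanishing probability. The coverage is again at most $1/4+o(1)$.
\end{proof}

It remains to construct the graph. Rejecting the true ordering is not enough, since many orderings give the same effect. We need a graph in which almost all of the noise can be fitted, but only by orderings that reverse one particular edge.

\begin{lemma}\label{lem:graph}
There is an absolute constant $\gamma$ with the following property. For all large $d$, there is a weighted DAG on $d$ nodes with an edge $s_0\to s_1$ such that, for $Z\sim N(0,I_d)$,
\[
P\Big(\min_{H:\,s_0<_Hs_1}\|Z-\delta_H^w\|^2-\min_H\|Z-\delta_H^w\|^2>d-\gamma\,d^{2/3}\log d\Big)\geq\frac34 .
\]
\end{lemma}

\begin{proof}
Put
\[
m=\lceil d^{1/3}\rceil,\qquad A=4\sqrt{\log d},\qquad \theta=2A/m,\qquad N=\lceil3Am^2\rceil .
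\]
For $z\in\R$, let $r(z)\in\{0,\dots,m\}$ be such that $A-r(z)\theta$ is closest to $z$, and let $\pi_k=P(r(Z_1)\geq k)$. The grid is symmetric about zero, so $\theta(\pi_1+\dots+\pi_m)=\theta\,\E\,r(Z_1)=A$.

\emph{The graph.} List $N$ source nodes, then a node $s_0$, then as many blocks as fit, and then $N$ sink nodes. The remaining $O(m^2)$ nodes are isolated. A block consists, in this order, of nodes $h_1,\dots,h_m$, a node $g$, $m^2$ \emph{free} nodes, and a node $g'$. There are at most $m$ blocks, and all but $O(Am^2)$ of the $d$ nodes are free.

Each source has an edge of weight $1$ to $s_0$. The node $g'$ of the last block has an edge of weight $1$ to each sink. Within a block, each free node $x$ has edges $h_k\to x$ of weight $\theta$ for all $k$, and edges $g\to x$ and $x\to g'$ of weight $A$.

Finally, a directed path, the \emph{spine}, runs from $s_0$ through the nodes $h_1,\dots,h_m,g,g'$ of all blocks in turn. Its first edge is $s_0\to s_1$. A spine edge that enters $h_1$ has weight $N$, one that leaves $h_k$ has weight $N-m^2\theta(\pi_1+\dots+\pi_k)$, and $g\to g'$ has weight $N-Am^2$. All spine weights are at least $2Am^2$.

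By \eqref{eq:flow}, the coordinate of $\delta_H^w$ at a node is the weight of its reversed outgoing edges minus the weight of its reversed incoming edges. We work on the event $\{\max_k|Z_k|\leq A/2\}$, which has probability at least $1-2/d$.

\emph{Orderings with $s_0<_Hs_1$.} Suppose that $H$ reverses a spine edge, and let $s$ be the tail of the first such edge. Then $s\neq s_0$, and the spine edge into $s$ is not reversed. The other edges into $s$ have total weight at most $Am^2$. Thus $\delta^w_{H,s}\geq Am^2$, and $\|Z-\delta_H^w\|^2\geq A^2m^4/4\geq d$.

If no spine edge is reversed, then each free node $x$ lies before $g$, between $g$ and $g'$, or after $g'$. Accordingly, $\delta^w_{H,x}$ is at most $-A$, equal to $0$, or equal to $A$. In each case $|Z_x-\delta^w_{H,x}|\geq|Z_x|$. Altogether, as $d\to\infty$,
\begin{equation}\label{eq:closed}
\min_{H:\,s_0<_Hs_1}\|Z-\delta_H^w\|^2\geq\min\Big(d,\sum_{x\text{ free}}Z_x^2\Big)=d-O_P(Am^2).
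\end{equation}

\emph{An ordering that fits well.} Let $H$ list the sinks, then the spine backwards, then the sources and the isolated nodes. Insert each free node $x$ after the node $g$ of its block, in such a way that among $h_1,\dots,h_m$ exactly $h_1,\dots,h_{r(Z_x)}$ come after $x$. Then
\[
\delta^w_{H,x}=A-r(Z_x)\theta,\qquad
\delta^w_{H,h_k}=\theta\big(\#\{x\text{ in the block}:r(Z_x)\geq k\}-m^2\pi_k\big).
\]
The coordinates at sources and sinks are $1$ and $-1$, respectively. Those at $s_0$, at all nodes $g$ and $g'$, and at isolated nodes are zero.

The free nodes contribute at most $d\theta^2/4\leq A^2m$ to $\|Z-\delta_H^w\|^2$. Each $\delta^w_{H,h_k}$ is a centered binomial variable multiplied by $\theta$, with second moment at most $\theta^2m^2/4=A^2$. There are at most $m^2$ such coordinates. Hence the contribution of all nodes that are not free has expectation $O(A^2m^2)$, and
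\[
\min_H\|Z-\delta_H^w\|^2=O_P(A^2m^2).
\]
Since $A^2m^2=O(d^{2/3}\log d)$, the claim follows from \eqref{eq:closed}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The results rest on two properties of the offsets. First, they lie in the cone $K_G$, whose polar consists of the nondecreasing vectors. Equal variances are therefore least favorable among ordered variances, and the larger model requires no larger critical values. Second, the offsets that matter can be estimated with vanishing error. The critical value can thus reflect the orderings that actually compete, rather than the worst case of Lemma \ref{lem:graph}.

The level adjustment \eqref{eq:alphan} is moderate at the sample sizes considered in \cite{SD23}. For $d=6$, $n=1000$ and $\alpha=0.05$, it gives $\alpha_n\approx0.024$. In the absence of competing orderings, the critical value is then about $5.1$, compared with $\chi^2_{6,0.95}\approx12.6$. When $d^2/n$ is not small, coverage still holds but the set is conservative.

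The gain is statistical and not computational. The $k$-th coordinate of $\delta_H(L)$ depends on $H$ only through $p_H(k)$. Hence $M_n$ can be evaluated by dynamic programming over subsets, as in \cite{SM06}, in $O(d2^d)$ steps once the conditional variances are tabulated. The quantile $q_G$ may be replaced by a Monte Carlo test, since the proof of Theorem \ref{thm:main}(i) only needs level $\alpha_n$ under $Q$. These simulations come on top of the search over orderings, and we have not studied the procedure numerically.

Two questions remain open. Our statements on the size of $C_n$ keep $d$ fixed, and it would be useful to know how fast $d$ may grow with $n$. In addition, Theorem \ref{thm:fixed} determines the best uniformly valid constants only to first order in $d$, and we do not know their second-order term.

\end{document}
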